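# Learning Stable Equilibria of Nondegenerate Electricity Markets from Noisy Readings in Logarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the peer-to-peer electricity market of Le Cadre, Datar, Guckert and Altman, End Users (EUs) exchange biased Gaussian readings of their private nominal demands and observe the total imbalance. The known guarantee for reaching a Performatively Stable Equilibrium (PSE) within mean squared error $\delta$ is $O(1/\delta)$ rounds, and it relies on strong monotonicity and weak distribution shift. With the same signals and strategy sets, we obtain $O(\ln(1/\delta))$ rounds. We require that the Jacobian of the game at frozen variances have no zero principal minor, which holds for almost all cost coefficients. For every $\epsilon>0$ and all $\delta$ below a threshold depending on $\epsilon$ and the game, each EU releases at most $(\frac12+\epsilon)\ln(1/\delta)$ nats in total. The constant in the number of rounds depends only on $\epsilon$ and the signal-to-noise ratio of the readings. If the frozen game is strongly monotone, a second protocol has an explicit logarithmic bound at every accuracy. Conversely, suppose that in such a game an EU has a fixed dispatch and its nominal demand affects the equilibrium dispatch of another EU. Then $\Omega(\ln(1/\delta))$ rounds are necessary, and no protocol with $\delta^{-o(1)}$ rounds can lower the constant $\frac12$.

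**Index Terms**—Learning in Games, Performative Stability, Information Release, Interactive Coding.

## I. INTRODUCTION

Participants in a local electricity market need information about one another to reach an equilibrium, and they add noise to what they disclose. A learning algorithm can average this noise away, but each additional digit of accuracy then multiplies the number of readings. If the participants' equilibrium reports are biased, the information they release grows at the same pace.

### A. Problem Statement

Le Cadre et al. [1] model this situation as a decision-dependent game, and compute its PSE with a distributed repeated stochastic gradient method, Dist-RSGM. Their convergence theorem [1, Thm. 4], with a step-decay schedule, gives mean squared error $\delta$ after $O(1/\delta)$ rounds. It uses strong monotonicity and a sensitivity condition $\rho<1$.

We ask how many rounds, and how much information, the task actually requires. Our starting point is that readings are broadcast. Each EU therefore sees what the others have received from it, and can correct their mistakes.

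### B. Main Contributions

i) We reduce the computation of a PSE to a quadratic game with frozen variances (Prop. 1). The parameter $\rho$ plays no role in this game.

ii) Our main result (Thm. 1) covers every game whose frozen Jacobian has nonzero principal minors, whether monotone or not. For small $\delta$, it reaches a PSE in $O_\epsilon\big((1+\max_n\overline V_n/\alpha_n)\ln(1/\delta)\big)$ rounds, and each EU releases at most $(\frac12+\epsilon)\ln(1/\delta)$ nats. Here $\overline V_n$ and $\alpha_n$ bound the variance and the squared bias of a reading. Neither leading constant depends on the conditioning or on the number of EUs. The result is asymptotic: the protocol uses a table of size exponential in the number of EUs, and the threshold on $\delta$ is very small.

iii) For strongly monotone frozen games with known condition bounds, Thm. 2 gives a logarithmic bound with explicit constants at every accuracy. In its anytime version, the played profile converges at the rate $O(1/t)$ of [1], while the physical dispatch converges at any prescribed polynomial rate.

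iv) We prove matching lower bounds (Thm. 3 and Cor. 1) when an EU with fixed dispatch influences the dispatch of another EU. They concern the order of the number of rounds, the constant $\frac12$ among protocols with $\delta^{-o(1)}$ rounds, and the anytime trade-off.

As in [1], EUs are assumed to follow the protocol, and information is measured by relative entropy. We make no claim about differential privacy.

### C. Reviewed Literature

Performative stability was introduced in [2]. Narang et al. [3] extended it to games and proved the $O(1/\delta)$ bound on which [1] builds. This order is asymptotically optimal when a learner passively samples the induced distribution [4]. Farina and Perdomo [5] recently obtained stable mixtures with logarithmically many deployments and no sensitivity condition, but their sample bound is still of order $1/\delta$ for strongly convex losses. In our setting a round supplies a single reading per EU. We pass the sampling barrier because the EUs control the means of their readings.

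Nekouei et al. [6] study equilibrium seeking over noisy channels. They prove a lower bound of order $1/\delta$ when partial derivatives are sent uncoded, and a logarithmic lower bound for general messages. Our converse follows their information-theoretic approach, and we add protocols that attain the logarithmic order in this market. Jha et al. [7] treat stochastic convex optimization over Gaussian channels, where the rates are polynomial. Over noiseless digital links, quantizers with a shrinking range are known to preserve linear convergence [8], [9], and our second protocol uses this device.

Several other ingredients are classical: exponential error decay over Gaussian channels with feedback [10], rewinding after errors [11], signaling with a free idle symbol [12], the extragradient method [13], polyhedral error bounds [14], and normalized maximum likelihood [15]. The additional ingredient in Thm. 1 is a public table that reuses successful corrections across scales. It removes both monotonicity and conditioning from the leading term.

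Sec. II presents the game and Sec. III the protocols. They are analyzed in Sec. IV. Sec. V contains the lower bounds.

### Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\operatorname{dist}_\infty$ for distance in the maximum norm. Projection onto $\mathcal Z$ is $\operatorname{proj}_{\mathcal Z}$. Relative entropy, denoted $\mathrm{KL}$, is measured in nats.

## II. A DECISION-DEPENDENT MARKET GAME

### A. Description of the Agents

We recall the game $\mathcal G^{\rm stoch}$ of [1, Sec. III]. Each EU $n\in\{1,\dots,N\}$ has a private nominal demand $\theta_n$. It chooses:

- a dispatch $x_n=(D_n,G_n^c)$, made of demand and controllable generation, in a compact box $\mathcal X_n$;
- a report $\hat\theta_n$ with $(\hat\theta_n-\theta_n)^2\le\alpha_n$;
- a variance $V_n\in[\underline V_n,\overline V_n]$.

Its reading is $\tilde\theta_n=\hat\theta_n+\varepsilon_n$, with independent noises $\varepsilon_n\sim\mathcal N(0,V_n)$. Its net import is $Q_n=D_n-G_n^c-G_n^{nc}$, where $G_n^{nc}$ is a constant, and $Q=\sum_nQ_n$ is the total imbalance. Up to constants, its cost is

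$$J_n=j_n(x_n)+c_n^I\frac{(\hat\theta_n-\theta_n)^2}{2V_n}+\beta_n\|x_n-A_n\tilde\theta-e_n\|^2+\xi Q^2, \tag{1}$$

where $j_n(x_n)=Q_n+\tilde a_n(D_n-\theta_n)^2+\frac{a_n}{2}(G_n^c)^2+b_nG_n^c$. The map $\tilde\theta\mapsto A_n\tilde\theta+e_n$ is the data aggregator's estimator, and $A_{n,l}\in\mathbb R^2$ is column $l$ of $A_n$. We take $\tilde a_n,a_n,c_n^I,\alpha_n,\underline V_n>0$ and $\beta_n,\xi\ge0$.

Set $z_n=(x_n,\hat\theta_n)$ and $y_n=(z_n,V_n)$. The feasible set of $z_n$ is a box $\mathcal Z_n$, and $\mathcal Z=\prod_n\mathcal Z_n$.

**Definition 1 (PSE [1], [3]):** A profile $y^*$ is a PSE if every $y_n^*$ minimizes $\mathbb E\,J_n(y_n,y^*_{-n},\varepsilon)$ over feasible $y_n$, with the law of $\varepsilon$ held at $\mathcal N(0,\operatorname{diag}V^*)$.

### B. Learning Protocols and Information Release

In round $t$, each EU plays a feasible $y_n^t$ that depends on its own data, its own randomness and the public history. The readings $\tilde\theta^t$ and the imbalance $Q^t$ are then broadcast. These are the two signals of [1]. Our protocols use $Q^t$ only as the imbalance of a trial dispatch, and never encode messages in it.

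The public constants are $N$, the variances $\overline V_n$, the signal-to-noise ratio $\nu=\min_n\alpha_n/\overline V_n$, and a bound $R$ with $\|z\|\le R$ and $|Q|\le R$ on $\mathcal Z$.

The information released by EU $n$ in $T$ rounds is

$$\mathcal I_n^T=\sum_{t=1}^T\mathbb E\,\mathrm{KL}\big(\mathcal N(\hat\theta_n^t,V_n^t)\,\|\,\mathcal N(\theta_n,\overline V_n)\big). \tag{2}$$

Our protocols keep $V_n^t=\overline V_n$, so each term is the expectation of the measure $(\hat\theta_n^t-\theta_n)^2/(2V_n^t)$ used in [1]. For other protocols, (2) also charges for signaling through the variance.

### C. Equilibrium Analysis

The *frozen game* has strategies $z_n$ and costs (1) evaluated at $\varepsilon=0$ and $V=\overline V$. Let $\mathcal Z^*$ be its set of Nash equilibria, and let $\mathcal Y^*=\mathcal Z^*\times\{\overline V\}$.

**Proposition 1:** A feasible profile $(z,V)$ is a PSE if and only if $z\in\mathcal Z^*$ and $V_n=\overline V_n$ whenever $\hat\theta_n\ne\theta_n$. In particular, every point of $\mathcal Y^*$ is a PSE.

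*Proof:* When the law of $\varepsilon$ is fixed, $\mathbb EJ_n$ equals $J_n$ at $\varepsilon=0$ plus a constant. This function does not involve $V_{-n}$. For any $z$, it is minimized in $V_n$ at $\overline V_n$, and the minimizer is unique unless $\hat\theta_n=\theta_n$. Minimizing first over $V_n$ gives the claim. ∎

Define the affine map $\Pi z=(Q,\hat\theta_1,\dots,\hat\theta_N)\in\mathbb R^{N+1}$, with coordinates indexed from $0$, and let $\Pi_0$ be its linear part. Given a public guess $m$ of $\Pi z$, EU $n$ can evaluate

$$\varphi_n(z_n;m)=j_n(x_n)+\frac{c_n^I(\hat\theta_n-\theta_n)^2}{2\overline V_n}+\beta_n\Big\|x_n-A_{n,n}\hat\theta_n-\sum_{l\ne n}A_{n,l}m_l-e_n\Big\|^2+2\xi m_0Q_n .$$

Stacking the gradients $\nabla_{z_n}\varphi_n$ gives $F(z;m)=Hz-Bm-f$, where $H$ is block diagonal and positive definite. The pseudo-gradient of the frozen game is $F(z)=F(z;\Pi z)$, and its Jacobian is

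$$M=H-B\Pi_0 .$$

**Assumption 1 (Nondegeneracy):** Every principal minor of $M$ is nonzero.

**Assumption 2 (Strong monotonicity):** There is $\omega>0$ with $\langle Mw,w\rangle\ge\omega\|w\|^2$ for all $w$.

Asm. 2 implies Asm. 1, and makes $\mathcal Z^*$ a singleton. The matrix $M$ is the sum of $\operatorname{diag}(2\tilde a_n,a_n,c_n^I/\overline V_n)_n$ and a matrix that does not involve $(\tilde a_n,a_n,c^I_n)_n$. Each principal minor is thus a nonzero polynomial in these coefficients. Whatever the other data, Asm. 1 holds for almost all of their values.

*Remark 2.1:* Asm. 2 concerns one principal block of the pseudo-Hessian that [1, Prop. 3] asserts to be positive definite. That assertion needs two corrections.

First, the full game is not strongly monotone when $\underline V_n<\overline V_n$. At $\hat\theta_n=\theta_n$, the derivative of the cost in $V_n$ does not depend on $V_n$.

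Second, the pairwise condition [1, Asm. 5] does not ensure uniqueness, even of $z$. Take $N=3$, fixed dispatches, $\beta_n=\overline V_n=1$, $c_n^I=2$, $A_{n,n}=(1,0)^\top$, $A_{n,l}=(-1,0)^\top$ for $l\neq n$, and $e_n=x_n-A_n\theta$. The condition holds, yet every feasible $\hat\theta=\theta+s(1,1,1)$ is an equilibrium. Asm. 1 excludes this example.

Let $z_n(m)$ minimize $\varphi_n(\cdot\,;m)$ over $\mathcal Z_n$, and define the residual

$$r(m)=\Pi z(m)-m .$$

EU $n$ can compute $r_n(m)$. Everyone observes $r_0(m)$ when the dispatch of $z(m)$ is played.

The *pattern* $\sigma_n(m)$ records whether each coordinate of $z_n(m)$ is at its lower bound, at its upper bound, or strictly between them. A coordinate with a one-point range counts as lower. There are at most $27$ patterns per EU, and we write $\sigma=(\sigma_n)_n$.

**Lemma 1:** Let Asm. 1 hold. The zero set $\mathcal M^*$ of $r$ is finite, nonempty and contained in $[-R,R]^{N+1}$, and $\mathcal Z^*=z(\mathcal M^*)$. There are constants $\Gamma_0,\varrho>0$ and matrices $\Psi_\sigma$, of maximum-norm operator norm at most $\Gamma_0$, such that:

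a) $\|z(m)-z(m')\|$ and $\|r(m)-r(m')\|_\infty$ are at most $\Gamma_0\|m-m'\|_\infty$;

b) $\operatorname{dist}_\infty(m,\mathcal M^*)\le\Gamma_0\|r(m)\|_\infty$ for all $m$;

c) if $m^*\in\mathcal M^*$ and $\|m-m^*\|_\infty\le\varrho$, then $m-m^*=\Psi_{\sigma(m)}r(m)$.

The proof is in the Appendix. Strict complementarity is not required.

## III. ALGORITHMS

### A. Sending Symbols through Readings

Fix $\zeta\in(0,\frac12]$ and set

$$g(\zeta)=\Big(\frac{\sqrt{1+\zeta}+\sqrt\zeta}{1-\zeta}\Big)^2,\qquad h_0=\lceil2/\nu\rceil .$$

Note that $g(\zeta)\to1$ as $\zeta\to0$.

**Lemma 2:** Let $S\ge2$ and $h\ge h_0$ be integers, and let $\ell=\lceil2\zeta^{-2}\ln S\rceil$. There are amplitudes $\lambda_n$ with $\lambda_n^2\le2\overline V_n/h\le\alpha_n$, and a code for $S$ symbols and one *blank*, with the following properties.

a) To send a symbol, EU $n$ uses $2\ell h$ rounds, the variance $\overline V_n$, and reports within $\lambda_n$ of a center $\vartheta_n$ of its choice.

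b) A public rule, which does not use $\vartheta_n$, decodes the symbol with error probability at most $S^{-\zeta}$.

c) If $\vartheta_n=\theta_n$, a blank releases no information, and any other symbol releases $g(\zeta)\ln S$ nats.

The proof is in the Appendix. We call a block of $2\ell h$ rounds a *cycle*. A cycle is *erroneous* if the symbol of some EU is decoded incorrectly. Given the past, this has probability at most $p=NS^{-\zeta}$.

### B. Correcting Errors by Rewinding

A *script* is a deterministic procedure designed for error-free communication. In each step, every EU plays a dispatch and emits a symbol, both determined by its state. It then updates its state using the imbalance and the vector of all symbols. A symbol of an unexpected type is read as a fixed default, so the script is defined on every input.

We add a symbol BACK and run the script as follows.

**Algorithm 1** Rewinding

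1. Each EU starts with an empty stack, whose top state is by convention the initial state.
2. In each cycle:
   - a: EU $n$ plays the dispatch prescribed by its top state.
   - b: It sends BACK if, in some entry of its stack, its decoded symbol differs from the one it sent. Otherwise it sends the symbol prescribed by its top state.
   - c: If some decoded symbol is BACK, all EUs delete their top entry, if there is one. Otherwise each EU pushes the decoded vector, the symbol it sent, and its updated state.

### C. Coded Table Search

The first script has integer parameters $\Lambda\ge2$, $\Gamma\ge1$ and $K\ge1$. Set $s_i=R\Lambda^{-i}$ and $\tau=1/(2\Gamma^3\Lambda)$.

Let $\mathcal U\subset[-1,1]^{N+1}$ be a cyclically ordered grid with at most $(2/\tau)^{N+1}$ points, such that every point of the cube is within $\tau$ of $\mathcal U$ in the maximum norm. A *key* is a pair $(\sigma,d)$, where $\sigma$ is a pattern and $d\in\mathbb Z^{N+1}$ satisfies $\|d\|_\infty\le2\Gamma^4\Lambda$. A public table assigns to each key a pointer into $\mathcal U$, initialized arbitrarily.

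**Algorithm 2** Script of the Coded Table Search (CTS)

1. Set $m^0=0$.
2. In stage $i=0,\dots,K-1$:
   - a: (Key step) Play the dispatch of $z(m^i)$. For $0\le n\le N$, let $d_n$ be the admissible integer nearest to $r_n(m^i)/(\tau s_i)$. EU $n$ emits $(\sigma_n(m^i),d_n)$. Since $d_0$ is public, everyone obtains the key $(\sigma,d)$.
   - b: (Test step) Let $u$ be the pointer of this key, and set $m=m^i+s_iu$. Play the dispatch of $z(m)$. EU $n$ emits a blank if $|r_n(m)|\le s_{i+1}/\Gamma$, and FAIL otherwise.
   - c: If all symbols are blank and $|r_0(m)|\le s_{i+1}/\Gamma$, set $m^{i+1}=m$ and end the stage. Otherwise advance the pointer of the key and return to b.
3. From then on, emit blanks, play the dispatch of $z(m^K)$, and leave the state unchanged.

Including FAIL and BACK, $S=137\Gamma^4\Lambda$ nonblank symbols suffice. For a small target accuracy $\delta$, we take

$$\Lambda=\lceil\ln\ln(1/\delta)\rceil,\qquad\Gamma=\lceil\ln\Lambda\rceil,\qquad K=\Big\lceil\frac{\ln(8\Gamma^2R^2/\delta)}{2\ln\Lambda}\Big\rceil . \tag{3}$$

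CTS runs this script through Algorithm 1 for $k=\lceil16/\zeta\rceil K$ cycles, with $h=h_0$ and centers $\vartheta_n=\theta_n$. In one final round $T$, EU $n$ plays $(z_n(m),\overline V_n)$, where $m$ is the latest accepted point in its top state.

### D. Coded Extragradient

Under Asm. 2, let $\omega$ and a bound $L\ge2\|M\|$ be public. Set

$$\kappa=\frac L\omega,\quad\eta=\frac1{2L},\quad q=1-\frac1{32\kappa},\quad\Delta_j=2Rq^j,\quad\bar s_j=\frac{\Delta_j}{4\kappa\sqrt N}.$$

Write $\hat\theta_n(w)$ for the report coordinate of EU $n$ in $w\in\mathcal Z$.

**Algorithm 3** Script of the Coded Extragradient method (CEG)

1. Choose $w^0\in\mathcal Z$ and set $m^{-1}=0$.
2. In step $j=0,1,\dots$:
   - a: Play the dispatch of $w^j$. EU $n$ emits the integer $d_n$ nearest to $(\hat\theta_n(w^j)-m_n^{j-1})/\bar s_j$, subject to $|d_n|\le\lceil20\kappa\sqrt N\rceil$.
   - b: Set $m_n^j=m_n^{j-1}+\bar s_jd_n$ for $n\ge1$, and let $m_0^j$ be the observed imbalance.
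   - c: Move from $w^j$ to $\operatorname{proj}_{\mathcal Z}\big(w^{2\lfloor j/2\rfloor}-\eta F(w^j;m^j)\big)$, truncating the displacement of each coordinate to $[-4\Delta_j,4\Delta_j]$. Call the result $w^{j+1}$.

CEG runs this script through Algorithm 1 with $\zeta=\frac12$ and $S=\lceil64\kappa N^2\rceil$, so that $p\le\frac18$. Cycle $k=1,2,\dots$ uses a prescribed $h_k\ge h_0$. If $w$ is the iterate in the top state, the center $\vartheta_n$ is the point of $[\theta_n-\sqrt{\alpha_n}+\lambda_n,\ \theta_n+\sqrt{\alpha_n}-\lambda_n]$ nearest to $\hat\theta_n(w)$.

In both protocols, every strategy played is feasible.

## IV. CONVERGENCE ANALYSIS

### A. Preliminary Result

Let $E_k$ be the number of erroneous cycles among the first $k$.

**Lemma 3:** After $k$ cycles of Algorithm 1, at least the bottom $k-2E_k$ entries of the stack agree with the error-free run of the script. Each EU has sent at most $2E_k$ more nonblank symbols than it sends in the whole error-free run.

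*Proof:* Let $c$ be the length of the longest bottom segment that agrees with the error-free run, and let $c'$ be the number of entries above it. Consider a cycle that is not erroneous.

If $c'=0$, nobody sends BACK, and $c$ increases by one. If $c'>0$, entry $c+1$ was pushed onto a correct stack, so the correct symbols were sent and one was decoded incorrectly. Its sender now sends BACK, and $c'$ decreases by one. In both cases $c-c'$ increases by one.

An erroneous cycle pushes or deletes at most one entry, so it decreases $c-c'$ by at most one. Hence $c\ge k-2E_k$.

The $c$ cycles that pushed the final correct entries carried the symbols of $c$ distinct steps of the error-free run. At most $2E_k$ cycles remain. ∎

### B. Convergence Proof for CTS

**Proposition 2:** Let Asm. 1 hold, let $\Gamma\ge\Gamma_0$, and let $i_0\ge0$ be an integer with $R2^{-i_0}\le\varrho$. The error-free run of Algorithm 2 completes all stages and satisfies $\operatorname{dist}_\infty(m^i,\mathcal M^*)\le s_i$. Its total number of failed tests is at most

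$$C_0=|\mathcal U|\big(i_0+27^N(4\Gamma^4\Lambda+1)^{N+1}\big),$$

whatever the value of $K$.

*Proof:* A candidate $m$ passes the test of stage $i$ exactly when $\|r(m)\|_\infty\le s_{i+1}/\Gamma$. Lemma 1 a) and b) give

$$\operatorname{dist}_\infty(m,\mathcal M^*)\le s_{i+1}/\Gamma^2\ \Longrightarrow\ m\text{ passes}\ \Longrightarrow\ \operatorname{dist}_\infty(m,\mathcal M^*)\le s_{i+1}. \tag{4}$$

The bound on $m^0$ holds because $\mathcal M^*\subset[-R,R]^{N+1}$. Suppose that the bound holds for $m^i$. Choose a nearest zero $m^{*,i}$, and set

$$v^i=(m^i-m^{*,i})/s_i\in[-1,1]^{N+1}.$$

Some $u\in\mathcal U$ is within $\tau$ of $-v^i$. Since $\tau s_i\le s_{i+1}/\Gamma^2$, this candidate passes by (4). The stage therefore ends after fewer than $|\mathcal U|$ failures, and (4) gives the bound for $m^{i+1}$.

Next, $\|r(m^i)\|_\infty\le\Gamma s_i=2\Gamma^4\Lambda\,\tau s_i$. The rounding in the key step thus does not saturate, and $\|r(m^i)/s_i-\tau d\|_\infty\le\tau/2$. For $i\ge i_0$, Lemma 1 c) applies and yields

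$$\|v^i-\tau\Psi_\sigma d\|_\infty\le\Gamma\tau/2. \tag{5}$$

Fix a key. Let $i\ge i_0$ be the first such stage that uses it, and choose $u^*\in\mathcal U$ within $\tau$ of $-v^i$. If a stage $i'\ge i$ uses the same key, then (5) gives $\|v^{i'}-v^i\|_\infty\le\Gamma\tau$. Consequently

$$\|m^{i'}+s_{i'}u^*-m^{*,i'}\|_\infty\le2\Gamma\tau s_{i'}=s_{i'+1}/\Gamma^2 .$$

So $u^*$ passes in every such stage, and the pointer never moves past it. From stage $i_0$ on, each key causes fewer than $|\mathcal U|$ failures in total. Summing over the keys and over the first $i_0$ stages gives $C_0$. ∎

**Theorem 1:** Let Asm. 1 hold and fix $\zeta\in(0,\frac12]$. There is $\delta_0>0$, depending on the game and on $\zeta$, such that for all $\delta\le\delta_0$ the final profile of CTS satisfies

$$\mathbb E\min_{y^*\in\mathcal Y^*}\|y^T-y^*\|^2\le\delta,$$

with

$$T\le70\,\zeta^{-3}\Big(1+\frac1\nu\Big)\ln\frac1\delta,\qquad\mathcal I_n^T\le\frac{g(\zeta)+\zeta}{2}\,\ln\frac1\delta\quad\text{for every }n .$$

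*Proof:* All limits are taken as $\delta\to0$, with the game and $\zeta$ fixed. By (3), eventually $\Gamma\ge\Gamma_0$, and

$$\ln S\sim\ln\Lambda,\qquad K\ln\Lambda\sim\tfrac12\ln(1/\delta),\qquad p\le N\Lambda^{-\zeta}\to0 .$$

The constant $C_0$ is bounded by a fixed power of $\Lambda$, so $C_0=o(K)$. By Prop. 2, the error-free run reaches $m^K$ within $2K+C_0$ steps. In that run, each EU sends at most $K+C_0$ nonblank symbols.

*Accuracy.* Eventually $16p\le\Lambda^{-\zeta/2}$. A union bound over sets of $\lceil k/4\rceil$ cycles gives

$$\mathbb P(E_k>k/4)\le2^kp^{k/4}\le\Lambda^{-\zeta k/8}\le\Lambda^{-2K}\le\frac{\delta}{8\Gamma^2R^2}.$$

If $E_k\le k/4$, Lemma 3 shows that at least $k/2\ge2K+C_0$ bottom entries are correct. The state does not change after the last stage, so the final profile is $(z(m^K),\overline V)$. By Prop. 2 and Lemma 1 a), its squared distance to $\mathcal Y^*$ is at most $\Gamma^2s_K^2\le\delta/8$.

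Otherwise, the squared distance is at most $4R^2$. Its expectation is therefore at most $\delta/8+\delta/2\le\delta$.

*Rounds.* We have

$$T=2\ell h_0k+1\sim2\zeta^{-2}\lceil16/\zeta\rceil h_0\ln(1/\delta).$$

Since $\lceil16/\zeta\rceil\le16.5/\zeta$ and $h_0\le2(1+1/\nu)$, the coefficient of $\ln(1/\delta)$ is at most $66\zeta^{-3}(1+1/\nu)$.

*Information.* The final round releases at most $\alpha_n/(2\overline V_n)$. Lemmas 2 and 3, together with $\mathbb EE_k\le pk=o(K)$, give

$$\mathcal I_n^T\le g(\zeta)\ln S\,(K+C_0+2pk)+\frac{\alpha_n}{2\overline V_n}=\Big(\frac{g(\zeta)}2+o(1)\Big)\ln\frac1\delta .\qquad∎$$

Choosing $\zeta$ small gives the bound $(\frac12+\epsilon)\ln(1/\delta)$ announced in Sec. I.

### C. Convergence Proof for CEG

Under Asm. 2, let $z^*$ be the equilibrium of the frozen game, $x^*$ its dispatch, and $y^*=(z^*,\overline V)$.

**Proposition 3:** Let Asm. 2 hold. The error-free run of Algorithm 3 satisfies $\|w^j-z^*\|\le2\Delta_j$ for all $j$.

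The proof is in the Appendix. Set $C_1=448^2\kappa^2NR^2$.

**Theorem 2:** Let Asm. 2 hold. After $k$ cycles of CEG, the iterate $w$ in the top state satisfies $\mathbb E\|w-z^*\|^2\le C_1q^k$. Moreover:

a) Take $h_k=h_0$. For every $\delta\in(0,C_1)$, playing $y^T=(w,\overline V)$ in round

$$T=2\lceil8\ln S\rceil\,\lceil2/\nu\rceil\,\big\lceil32\kappa\ln(C_1/\delta)\big\rceil+1$$

gives $\mathbb E\|y^T-y^*\|^2\le\delta$.

b) Let $\gamma\in[0,1)$ and $h_k=h_0\lceil k^{\gamma/(1-\gamma)}\rceil$. The profiles played satisfy

$$\mathbb E\|y^t-y^*\|^2=O(t^{-\gamma}),\qquad\mathbb E\|x^t-x^*\|^2\le\exp(-\Omega(t^{1-\gamma})).$$

c) Let $\chi\ge1$ and $h_k=h_0\lceil q^{-k/\chi}\rceil$. The profiles played satisfy

$$\mathbb E\|y^t-y^*\|^2=O(1/t),\qquad\mathbb E\|x^t-x^*\|^2=O(t^{-\chi}).$$

*Proof:* Suppose that the bottom $j$ entries are correct. Whatever the later entries contain, the truncation limits the move in step $i$ to $4\sqrt{3N}\Delta_i$. Prop. 3 then gives

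$$\|w-z^*\|\le2\Delta_j+\frac{4\sqrt{3N}\Delta_j}{1-q}\le\sqrt{C_1}\,q^j .$$

By Lemma 3 and successive conditioning,

$$\mathbb E\|w-z^*\|^2\le C_1\mathbb E\,q^{2(k-2E_k)}\le C_1\big(\tfrac78q^2+\tfrac18q^{-2}\big)^k\le C_1q^k .$$

The last inequality is equivalent to $1-q^4\le8q^3(1-q)$. This holds because $1-q^4\le4(1-q)$ and $q^3\ge\frac12$. Part a) follows from $q\le e^{-1/(32\kappa)}$.

During cycle $k$, the dispatch played is that of $w$, and each report is within $2\lambda_n$ of $\hat\theta_n(w)$. For a round $t$ in that cycle,

$$\mathbb E\|x^t-x^*\|^2\le C_1q^{k-1},\qquad\mathbb E\|y^t-y^*\|^2\le2C_1q^{k-1}+\frac{16}{h_k}\sum_n\overline V_n .$$

Cycle $k$ lasts $2\ell h_k$ rounds. In case b), $k$ is therefore of order $t^{1-\gamma}$ and $h_k$ of order $t^\gamma$. In case c), both $q^{-k/\chi}$ and $h_k$ are of order $t$. Substitution completes the proof. ∎

## V. LOWER BOUNDS

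Fix an EU $n$ and all data except $\theta_n$, which ranges over a bounded interval $\Theta$ of positive length. The bound $R$ is taken valid throughout $\Theta$.

**Assumption 3:** Asm. 2 holds and $\mathcal X_n$ is a single point. Some coordinate of the equilibrium dispatch of another EU is an affine function of $\theta_n\in\Theta$, with slope $\psi\ne0$.

The dispatch is fixed because the imbalance is broadcast without noise. A flexible EU could otherwise encode $\theta_n$ in its net import and bypass the readings.

Asm. 3 can hold for any $N\ge2$ and any values of $\alpha_l$ and $\overline V_l$. Take $n=1$ with fixed dispatch, $\xi=0$, $e_l=0$, $\beta_l=\tilde a_l=a_l=1$ and $c_l^I=2\overline V_l$. Let the only nonzero column of the estimators be $A_{2,1}=(1,0)^\top$. Then Asm. 2 holds with $\omega=1$, and $D_2^*=(\theta_1+\theta_2)/2-1/4$ when the demand range of EU 2 is wide enough.

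**Theorem 3:** Let Asm. 3 hold. Let $\theta_n$ be uniform on a set $\Theta'\subset\Theta$ of Lebesgue measure $|\Theta'|>0$, and let $\vartheta:\Theta\to[-R,R]$ be measurable. For any protocol, set

$$\mathcal K^T=\sum_{t=1}^T\mathbb E\,\mathrm{KL}\big(\mathcal N(\hat\theta_n^t,V_n^t)\,\|\,\mathcal N(\vartheta(\theta_n),\overline V_n)\big),\qquad Z_T=1+2R\sqrt{\frac{T}{2\pi\overline V_n}} .$$

Then, with expectations also taken over $\theta_n$,

$$\mathbb E\|x^T-x^*\|^2\ge\frac{\psi^2|\Theta'|^2}{2\pi e}\cdot\frac{e^{-2\mathcal K^T}}{Z_T^2}. \tag{6}$$

*Proof:* Let $Y$ be the first $T$ readings of EU $n$. Let $W$ collect all internal randomness and the standardized noises of the other EUs; it is independent of $\theta_n$. Since $Q_n$ is constant, induction on the rounds shows that the public history and the strategies of the other EUs are functions of $(Y,W)$.

The dispatch coordinate in Asm. 3 thus yields an estimator of $\theta_n$ from $(Y,W)$, with mean squared error at most $\psi^{-2}\mathbb E\|x^T-x^*\|^2$. Gaussian laws maximize entropy at a given variance, so the conditional mutual information satisfies

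$$I(\theta_n;Y\mid W)\ge\ln|\Theta'|-\tfrac12\ln\big(2\pi e\,\psi^{-2}\,\mathbb E\|x^T-x^*\|^2\big). \tag{7}$$

Let $\phi_a$ be the density of $T$ independent $\mathcal N(a,\overline V_n)$ variables. The sample mean is sufficient for $a$ and has variance $\overline V_n/T$. Integrating over it gives $\int\sup_{|a|\le R}\phi_a=Z_T$: the two tails contribute $1$, and the interval $[-R,R]$ contributes the second term. Hence $\bar\phi=Z_T^{-1}\sup_{|a|\le R}\phi_a$ is a probability density.

Let $\mathsf p$ be the density of $Y$ given $(\theta_n,W)$. Replacing the law of $Y$ given $W$ by $\bar\phi$ can only increase the mean log-likelihood ratio. Therefore

$$I(\theta_n;Y\mid W)\le\mathbb E\ln\frac{\mathsf p(Y)}{\phi_{\vartheta(\theta_n)}(Y)}+\mathbb E\ln\frac{\phi_{\vartheta(\theta_n)}(Y)}{\bar\phi(Y)}\le\mathcal K^T+\ln Z_T ,$$

where the first term equals $\mathcal K^T$ by the chain rule. Combining this with (7) proves (6). ∎

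**Corollary 1:** Let Asm. 3 hold. In a) and b), consider protocols indexed by $\delta$, with horizons $T=T(\delta)$. Suppose that for every $\theta_n\in\Theta$ they achieve $\mathbb E\|y^T-y^*\|^2\le\delta$ for all sufficiently small $\delta$.

a) The number of rounds satisfies

$$\liminf_{\delta\to0}\frac{T}{\ln(1/\delta)}\ge\Big(\frac{\alpha_n}{\overline V_n}+\ln\frac{\overline V_n}{\underline V_n}\Big)^{-1}.$$

The term $\ln(\overline V_n/\underline V_n)$ can be dropped for protocols that keep $V_n^t=\overline V_n$.

b) If $T=\delta^{-o(1)}$, then $\limsup_{\delta\to0}\mathcal I_n^T/\ln(1/\delta)\ge\frac12$ for almost every $\theta_n\in\Theta$.

c) Suppose that a single protocol has $\mathbb E\|y^t-y^*\|^2=O(t^{-\gamma})$ for some $\gamma\ge0$, with $\theta_n$ uniform on $\Theta$. Then $\gamma\le1$. The dispatch error $\mathbb E\|x^t-x^*\|^2$ is at least $\exp(-O(t^{1-\gamma}))$ if $\gamma<1$, and at least $t^{-O(1)}$ if $\gamma=1$.

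*Proof:* With $v=V_n^t/\overline V_n\le1$, each relative entropy in $\mathcal K^T$ equals

$$\frac{(\hat\theta_n^t-\vartheta(\theta_n))^2}{2\overline V_n}+\frac{v-1-\ln v}{2}. \tag{8}$$

For a) and b), take $\vartheta(\theta_n)=\theta_n$ and fix any sequence $\delta_i\to0$. By countable additivity, there is a set $\Theta'$ of positive measure on which the accuracy guarantee holds for all $i$ beyond a common index.

By (8), $2\mathcal K^T\le T(\alpha_n/\overline V_n+\ln(\overline V_n/\underline V_n))$, and the logarithm is absent if $v=1$. Since $Z_T^2=O(T)$, (6) gives a).

If b) failed along the sequence on a set of positive measure, we could also choose $\Theta'$ and $\epsilon>0$ so that $\mathcal I_n^T\le(\frac12-\epsilon)\ln(1/\delta_i)$ on $\Theta'$ beyond a common index. Then (6) would give $\delta_i\ge\delta_i^{1-2\epsilon+o(1)}$, a contradiction.

For c), take $\Theta'=\Theta$ and let $\vartheta(\theta_n)$ be the equilibrium report of EU $n$. Since $v-1-\ln v\le(v-1)^2/v$, (8) is at most a constant times $\|y^t-y^*\|^2$. Thus $\mathcal K^T=O(\sum_{t\le T}t^{-\gamma})$, and (6) gives the two dispatch bounds. If $\gamma>1$, then $\mathcal K^T$ is bounded and (6) gives an error of order at least $1/T$, contradicting the hypothesis. ∎

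Suppose that EU $n$ satisfies Asm. 3 and $\alpha_n/\overline V_n=\nu\le1$. Thm. 1 with $\zeta=\frac12$ and Cor. 1 a) then determine the asymptotic number of rounds, $\nu^{-1}\ln(1/\delta)$, up to an absolute constant among protocols that keep the variance at $\overline V_n$. Part c) shows that the anytime rates of Thm. 2 are optimal under Asm. 3, up to constants in the exponents of the dispatch error.

## VI. CONCLUSION

For nondegenerate games, the $O(1/\delta)$ round complexity of [1] can be replaced by $O(\ln(1/\delta))$, without monotonicity or a sensitivity condition. At high accuracy, each EU needs to release only about $\frac12\ln(1/\delta)$ nats. Under Asm. 3 the logarithmic order is optimal, and so is this constant among protocols with $\delta^{-o(1)}$ rounds. We leave open whether the constant $\frac12$ can be attained in degenerate games, and whether it can be attained with lower-order terms polynomial in $N$.

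## APPENDIX

### A. Proofs

*Proof of Lemma 1:* The point $z(m)$ minimizes a strongly convex quadratic over $\mathcal Z$, and $m$ enters only the linear term. Hence $z(\cdot)$ and $r$ are Lipschitz, which is a).

The frozen costs are convex in each EU's own strategy. Comparing first-order conditions shows that $z^*\in\mathcal Z^*$ if and only if $z^*=z(\Pi z^*)$. Thus $\mathcal Z^*=z(\mathcal M^*)$. The map $m\mapsto\Pi z(m)$ is continuous with values in $[-R,R]^{N+1}$. This cube therefore contains $\mathcal M^*$, which is nonempty by Brouwer's theorem.

For each pattern $\sigma$ that occurs, let $P_\sigma$ be the closure of $\{m:\sigma(m)=\sigma\}$, and let $I$ be the set of coordinates strictly between their bounds. Write $B_I$ for the rows of $B$ in $I$, and $\Pi_0^I$ for the columns of $\Pi_0$ in $I$.

On $P_\sigma$, the coordinates of $z(m)$ outside $I$ are constant, and $z_I(m)=H_{II}^{-1}B_Im+\text{const}$. So $r$ agrees on $P_\sigma$ with an affine map whose linear part is $\Pi_0^IH_{II}^{-1}B_I-\mathrm{Id}$. By Sylvester's determinant identity,

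$$\det(\mathrm{Id}-\Pi_0^IH_{II}^{-1}B_I)=\det(\mathrm{Id}-H_{II}^{-1}B_I\Pi_0^I)=\frac{\det M_{II}}{\det H_{II}}\ne0 ,$$

with value $1$ when $I$ is empty. Let $\Psi_\sigma$ be the inverse of the linear part, and let $m_\sigma$ be the zero of the affine map. Then

$$m-m_\sigma=\Psi_\sigma r(m)\qquad\text{for all }m\in P_\sigma. \tag{9}$$

Any zero of $r$ in $P_\sigma$ equals $m_\sigma$, so $\mathcal M^*$ is finite. Choose $\varrho>0$ smaller than the distance from any zero to any $P_\sigma$ that does not contain it. Then (9) gives c).

For b), let $m\in P_\sigma$. If $m_\sigma\in P_\sigma$, then $m_\sigma\in\mathcal M^*$ and (9) applies. Otherwise $m_\sigma$ is at positive distance from $P_\sigma$, and (9) shows that $\|r\|_\infty\ge c_\sigma$ on $P_\sigma$ for some $c_\sigma>0$. In that case,

$$\operatorname{dist}_\infty(m,\mathcal M^*)\le\|m\|_\infty+R\le\|r(m)\|_\infty+2R\le(1+2R/c_\sigma)\|r(m)\|_\infty .$$

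There are finitely many patterns, so a single $\Gamma_0$ serves for all these bounds. ∎

*Proof of Lemma 2:* By Hoeffding's inequality, the fraction of words in $\{-1,1\}^\ell$ whose inner product with a given word exceeds $\zeta\ell$ is at most $e^{-\zeta^2\ell/2}\le1/S$. A greedy choice gives words $c^1,\dots,c^S$ with pairwise inner products at most $\zeta\ell$. Let $\bar c^s$ consist of $h$ copies of $(c^s,-c^s)$. It has length $2\ell h$ and its entries sum to zero.

Set $\mu=\sqrt{2g(\zeta)\ln S}$ and $\lambda_n=\mu\sqrt{\overline V_n/(2\ell h)}$. Since $\zeta^2g(\zeta)\le g(\frac12)/4<4$, we have $\lambda_n^2\le2\overline V_n/h\le\alpha_n$.

To send symbol $s$, EU $n$ reports $\vartheta_n+\lambda_n\bar c^s_t$ in round $t$ of the cycle. To send a blank, it reports $\vartheta_n$ throughout. This proves a). It also proves c), because $2\ell h\lambda_n^2/(2\overline V_n)=\mu^2/2=g(\zeta)\ln S$.

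The decoder computes the scores $\sum_t\bar c^s_t\tilde\theta_n^t\big/\sqrt{2\ell h\overline V_n}$, from which the center cancels. Each score is Gaussian with variance one. Its mean is $\mu$ for the symbol sent, and at most $\zeta\mu$ for any other symbol. All means vanish for a blank.

The decoder returns $s$ if this is the only symbol whose score exceeds

$$\zeta\mu+\sqrt{2(1+\zeta)\ln S}=\mu-\sqrt{2\zeta\ln S},$$

and returns a blank otherwise. The bound $\mathbb P(\mathcal N(0,1)>a)\le\frac12e^{-a^2/2}$ for $a\ge0$ gives an error probability of at most $\frac12S^{-\zeta}+\frac12S\cdot S^{-1-\zeta}=S^{-\zeta}$. ∎

*Proof of Proposition 3:* We first recall the exact extragradient estimate. For $w\in\mathcal Z$, set $\bar w=\operatorname{proj}_{\mathcal Z}(w-\eta F(w))$ and $w^+=\operatorname{proj}_{\mathcal Z}(w-\eta F(\bar w))$. Nonexpansiveness of the projection gives $\|\bar w-z^*\|\le\frac32\|w-z^*\|$. The projection inequalities for $w^+$ and $\bar w$ give

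$$\begin{aligned}\|w^+-z^*\|^2\le{}&\|w-z^*\|^2-\|w-\bar w\|^2-\|\bar w-w^+\|^2\\&+2\eta\langle F(w)-F(\bar w),w^+-\bar w\rangle-2\eta\langle F(\bar w),\bar w-z^*\rangle .\end{aligned}$$

We have $\eta L=\frac12$ and $\langle F(\bar w),\bar w-z^*\rangle\ge\omega\|\bar w-z^*\|^2$. Hence

$$\|w^+-z^*\|^2\le\|w-z^*\|^2-\tfrac34\|w-\bar w\|^2-\tfrac1\kappa\|\bar w-z^*\|^2\le\big(1-\tfrac3{8\kappa}\big)\|w-z^*\|^2 . \tag{10}$$

We now prove by induction that $\|w^j-z^*\|$ is at most $\Delta_j$ for even $j$ and at most $2\Delta_j$ for odd $j$, and that $|m_n^j-\hat\theta_n(w^j)|\le\bar s_j/2$ for $n\ge1$. The bound on $w^0$ is immediate.

Suppose that the bounds hold up to $w^j$ and $m^{j-1}$. For $j\ge1$,

$$|\hat\theta_n(w^j)-m_n^{j-1}|\le4\Delta_{j-1}+\bar s_{j-1}/2\le5\Delta_j=20\kappa\sqrt N\,\bar s_j .$$

For $j=0$, the left side is at most $R\le5\Delta_0$. The quantizer does not saturate, which gives the bound on $m^j$.

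Columns $1,\dots,N$ of $-B$ are the report columns of $M$ with the diagonal blocks removed, so they form a matrix of norm at most $2\|M\|\le L$. The imbalance $m_0^j$ is exact. Therefore

$$\eta\|F(w^j;m^j)-F(w^j)\|\le\frac{\sqrt N\,\bar s_j}{4}=\frac{\Delta_j}{16\kappa}. \tag{11}$$

Let $j$ be even and take $w=w^j$. Before truncation, (11) gives $\|w^{j+1}-\bar w\|\le\Delta_j/(16\kappa)$, and hence

$$\|w^{j+1}-z^*\|\le\big(\tfrac32+\tfrac1{16}\big)\Delta_j\le2\Delta_{j+1}.$$

Applying (11) at step $j+1$ gives, again before truncation,

$$\|w^{j+2}-w^+\|\le\tfrac12\|w^{j+1}-\bar w\|+\frac{\Delta_j}{16\kappa}\le\frac{\Delta_j}{8\kappa}.$$

Together with (10), this yields

$$\|w^{j+2}-z^*\|\le\Big(1-\frac3{16\kappa}+\frac1{8\kappa}\Big)\Delta_j\le q^2\Delta_j=\Delta_{j+2}.$$

In each step $i$, the proposed move has norm at most $2\Delta_i+2\Delta_{i+1}\le4\Delta_i$. The truncation is therefore inactive, and the induction is complete. ∎
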